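# A Characterization of Arrival Orders for Sequential No-Substitution $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In no-substitution $k$-median clustering, each point of a stream must be accepted or rejected as a center when it arrives. Hess, Moshkovitz and Sabato (2021) obtained a constant approximation for uniformly random streams, with a number of centers independent of the stream length. They left open the treatment of orders that are neither random nor adversarial. We determine exactly which families of order distributions allow such a guarantee, when it is required to survive the delay of a single point. The criterion involves neither $k$ nor the metric: the probability that a given point precedes $h$ other given points must tend to zero with $h$. If it holds, an efficient algorithm obtains an $11$-approximation in every metric space. If it fails, no approximation factor is attainable with a bounded number of centers, even for $k=2$ on the line. We bound the number of centers from both sides by counting records, as in the secretary problem. The main tool is a random ranking of a metric space that turns the appearance of new clusters into records.

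## 1 Introduction

Clustering is often used to choose representatives from data that arrives over time. Sometimes the choice is an action that can be neither postponed nor undone, such as recruiting a patient during a visit. The *no-substitution* setting (Hess and Sabato, 2020) captures this constraint. The algorithm may select a point only on arrival, and it should select few centers while approximating the optimal $k$-median risk.

The arrival order determines what is possible. An adversarial order can force the selection of a linear number of points (Moshkovitz, 2021). Under a uniformly random order, $O(k\log^2(k/\delta))$ centers give a constant approximation with probability $1-\delta$ (Hess, Moshkovitz and Sabato, 2021). Many streams fit neither description: some populations arrive faster than others, and arrival times may be strongly dependent. The latter work asked for a comprehensive treatment of such orders. We give one that applies to every family of order distributions.

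**Main result.** Consider the following condition on the family:

$$\sup_{x\notin B,\ |B|=h}\ \mathbb P[\,x\text{ arrives before every point of }B\,]\longrightarrow 0\qquad\text{as }h\to\infty. \tag{$*$}$$

The supremum also ranges over the distributions in the family. We ask for guarantees that remain valid if an adversary delays one point. Theorem 4.1 shows that $(*)$ is necessary and sufficient for a constant approximation with a number of centers independent of the stream length. It is also necessary and sufficient for catching the maximum of a sequence with a bounded number of selections. Thus $k$-median in general metric spaces is solvable for exactly the same families as the secretary problem.

Theorem 4.2 gives quantitative bounds. Suppose that, for every ranking of the points, at most $s$ records are likely to arrive after any given point. Then $\tilde O(ks^3)$ centers suffice, and the same record count gives a lower bound. Pairwise independent arrival times are therefore enough, and so is an order generated from $\log_2\log_2 n+O(\log(k/\delta))$ random bits.

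Theorem 4.3 treats guarantees on the expected risk, and involves no delay. One algorithm, which knows nothing about the order distribution, uses the optimal number of centers for every distribution up to a factor $k\,\mathrm{polylog}(n)$.

**Limitations.** The necessity of $(*)$ uses the single delay, and is false without it (Section 6). It also assumes that the algorithm sees the locations of the points and not their identities. The two bounds of Theorem 4.2 differ polynomially and count records at different confidence levels. For the uniform order, our general bound has more logarithmic factors than that of Hess et al. (2021).

**Paper structure.** Section 2 reviews earlier work, and Section 3 defines the setting. Section 4 states the theorems and presents the algorithm. Section 5 develops the main tool and outlines the analysis, and Section 6 concludes. The remaining proofs are in the appendices.

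## 2 Related Work

Earlier guarantees for no-substitution clustering assume an adversarial order or a uniformly random one. Table 1 lists the closest ones; some were stated for $k$-means.

| Reference | Arrival order | Assumptions on data | Approximation | Centers |
|---|---|---|---|---|
| Bhaskara and Ruwanpathirana (2020) | adversarial | bounded aspect ratio | constant | $O(k\log^2n)$ |
| Bhattacharjee and Moshkovitz (2021) | adversarial | structural | $O(k^3)$ | $O(k\log k\log n)$ |
| Hess and Sabato (2020) | i.i.d. | bounded diameter | constant + additive | $k$ |
| Moshkovitz (2021) | uniform | none | exponential in $k$ | $O(k^5)$ |
| Hess et al. (2021) | uniform | none | constant | $O(k\log^2k)$ |
| This work | any family satisfying $(*)$ | none | $11$ | $\tilde O(ks^3)$ |

*Table 1: Guarantees at constant confidence. The record count $s$ is defined in Theorem 4.2.*

Kesselheim, Kleinberg and Niazadeh (2015) studied the secretary problem under non-uniform orders. They gave sufficient conditions and showed that the minimal entropy of a usable order is $\Theta(\log\log n)$. They also gave complexity-theoretic evidence that no simple necessary and sufficient condition exists for the classical problem. Our criterion concerns the variant with several selections and one delay. It is a weak form of min-wise independence (Broder et al., 2000). Delaying adversaries were introduced by Guha and McGregor (2006). Lang (2017) studied facility location and streaming clustering when such an adversary acts on a uniform order.

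Our algorithm uses several known ideas. From Hess et al. (2021) we take the reference clustering of a prefix, the distinction between small and large optimal clusters, and the use of parallel copies at different scales. One of our procedures adapts the doubling algorithm of Charikar et al. (2004), using the farthest-first traversal of Gonzalez (1985). The other samples in the manner of Meyerson (2001), using the radii of Mettu and Plaxton (2003). Our random ranking is built on the Ramsey partitions of Mendel and Naor (2007), with a random size scale as in Bourgain (1985). The lower bounds use rapidly growing points on a line, as in Moshkovitz (2021), and the Ramsey argument of Moran, Snir and Manber (1985).

## 3 Setting and Notation

Let $X=\{1,\dots,n\}$ and let $\rho$ be a metric on $X$. The risk of $T$ on $S$ is $R(S,T):=\sum_{x\in S}\rho(x,T)$, where $\rho(x,T):=\min_{y\in T}\rho(x,y)$. Fix $k\ge2$ and an optimal set $\mathrm{OPT}\subseteq X$ of $k$ centers, and write
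$$R^*:=R(X,\mathrm{OPT}),\qquad f^*:=R^*/k .$$
We assume $n>k$, since otherwise all points can be selected. The set of selected centers is $T_{\rm out}$.

An *arrival distribution* $\pi$ is a distribution over the orderings of $X$. The metric may depend on $\pi$, but is fixed before the order is drawn. An *arrival model* $\Pi$ is any set of arrival distributions, possibly with different values of $n$. The algorithm knows $\Pi$ and $n$. When a point arrives, the algorithm sees its distances to the earlier points, and on the real line also its coordinate. It does not see the index of the point in $X$.

After the order is drawn, an adversary may move one point to a later position. We call this a *single delay*. The adversary knows the metric and the order, but not the coins of the algorithm.

An algorithm *solves a task in $\Pi$ with $N$ selections and error $\delta$* if, for every $\pi\in\Pi$, every instance and every such adversary, with probability at least $1-\delta$ it completes the task and selects at most $N$ points. The task is *solvable in $\Pi$* if for every $\delta>0$ this is possible with some finite $N$. In $\alpha$-approximate $k$-median, the task is to achieve $R(X,T_{\rm out})\le\alpha R^*$. In the *secretary task*, the points are distinct real numbers and the largest must be selected.

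A *ranking* is a total order on $X$. A point is a *record* if it outranks all points that arrived before it.

**Definition 3.1.** For a model $\Pi$ and $\theta\in(0,1)$, define the following quantities in terms of the order before any delay.

- $h(\theta)$ is the least integer $h\ge1$ such that, for all $\pi\in\Pi$, all $x$ and all sets $B\not\ni x$ of size $h$, the probability that $x$ precedes all of $B$ is at most $\theta$.
- $\mathrm{rec}(\theta)$ is the least integer $s\ge1$ such that, for all $\pi\in\Pi$, all $x$ and all rankings, the probability that more than $s$ records arrive after $x$ is at most $\theta$.

Each is $\infty$ if no such integer exists. Condition $(*)$ says that $h(\theta)<\infty$ for all $\theta$. The next lemma is proved in Appendix A.

**Lemma 3.2.** $\mathrm{rec}(\theta)\le h(\theta)\le\lceil e^{2\,\mathrm{rec}(\theta/2)+8}\rceil$.

## 4 The algorithm

Our main result is the following characterization.

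**Theorem 4.1.** For every arrival model $\Pi$, the following are equivalent.

1. For every $k\ge 2$, $11$-approximate $k$-median in general metric spaces is solvable in $\Pi$, by a polynomial-time algorithm.
2. For some $k\ge2$ and some $\alpha$, $\alpha$-approximate $k$-median on the real line is solvable in $\Pi$.
3. The secretary task is solvable in $\Pi$.
4. $\Pi$ satisfies $(*)$.

The algorithm behind the theorem is `GONS` (General-Order No-Substitution). Besides $k$ and $\delta\in(0,1/2)$, it takes three integers $w\ge0$, $\Lambda\ge2$ and $s\ge1$. We use the following derived quantities:

$$\begin{gathered}\eta:=\frac{\delta}{128k},\qquad \lambda:=\Big\lceil4\ln\frac{4k}{\delta}\Big\rceil,\qquad q:=5k\lambda,\qquad a:=4k\Lambda,\\ K:=(q+2)\Lambda,\qquad \ell:=\lceil\log_2K\rceil+1,\qquad b:=\lceil\log_2(768\ell)\rceil .\end{gathered}\tag{1}$$

Note that $a\ge8k\ge16$, $\log_2a\le\ell$, and $\ell=\Theta(\log(k\Lambda/\delta))$.

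**Theorem 4.2.** Let $\Pi$ be an arrival model, $k\ge2$ and $\delta\in(0,1/2)$.

1. Suppose that $\Pi$ satisfies $(*)$. Set
$$\varepsilon:=\frac1{2h(\eta/2)},\quad w:=\max\{\lfloor\varepsilon n\rfloor,1\}-1,\quad \Lambda:=2h\Big(\frac{\varepsilon\eta}4\Big),\quad s:=16\,\mathrm{rec}\Big(\frac{\varepsilon\eta}{16\ell}\Big).$$
Then `GONS` solves $11$-approximate $k$-median in $\Pi$ with error $\delta$ and
$$O\big(k\,s\,\ell^2\log\ell\,\log(k/\delta)\big)$$
selections. Moreover, $\ell=O(s+\log(k/\delta))$.
2. Solving the secretary task in $\Pi$ with error $\delta$ requires more than $\mathrm{rec}(2\delta)/2$ selections. So does solving $\alpha$-approximate $k$-median on the line, for any $\alpha$, even one that depends on $n$.

The guarantee on `GONS` in part 1 also holds if upper bounds replace $h$ and $\mathrm{rec}$ when setting the parameters. If $h(\theta)$ is polynomial in $1/\theta$, then $\ell=O(\log(k/\delta))$ and the number of centers is $\tilde O(ks)$.

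For the expected risk, all records count. Let $\mathrm{Rec}(\pi)$ be the maximum, over rankings, of the expected number of records under $\pi$.

**Theorem 4.3.** There is a polynomial-time algorithm, with inputs $k$ and $n$ only, that satisfies $\mathbb E R(X,T_{\rm out})\le12R^*$ for every metric and order, and for every $\pi$ satisfies
$$\mathbb E|T_{\rm out}|=O(k\log^3n\log\log n)\cdot\mathrm{Rec}(\pi).$$
Conversely, suppose that an algorithm, which may know $\pi$, satisfies $\mathbb E R(X,T_{\rm out})\le\alpha R^*$ under $\pi$ for all instances on the line, for some finite $\alpha$. Then the supremum of $\mathbb E|T_{\rm out}|$ over these instances is at least $\mathrm{Rec}(\pi)$.

The following applications of Theorem 4.2 refer to an $11$-approximation with error $\delta$ in general metric spaces.

**Corollary 4.4.**

1. If points are drawn without replacement in proportion to arbitrary unknown weights in $[1,A]$, then $Ak\cdot\mathrm{polylog}(Ak/\delta)$ centers suffice.
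2. If arrival times are uniform on $[0,1]$ and pairwise independent, then $\mathrm{poly}(k/\delta)$ centers suffice.
3. There is a distribution supported on $\mathrm{poly}(k/\delta)\log n$ orders for which $\mathrm{poly}(k/\delta)$ centers suffice. Any distribution that allows $N$ centers and error $1/40$ is supported on at least $\log_2n-O(N)$ orders.
4. Fix $c\ge1$. Suppose that, for every $\delta$, some approximation to $2$-median on the line can be solved in $\Pi$ with $A\log^c(2/\delta)$ selections. Then $k\cdot\mathrm{poly}(A,\log(k/\delta))$ centers suffice in $\Pi$ for every $k$.

### 4.1 Algorithm structure overview

Let $W$ be the set of the first $w$ points in the stream. We call all other points *late*. Only late points are selected.

> **Algorithm 1: `GONS`**
>
> 1. Read $W$. Compute a $7$-approximate $k$-median solution $T_W\subseteq W$ for $W$, and let $\psi:=R(W,T_W)$. If $|W|\le k$, take $T_W:=W$ and $\psi:=0$. Assign each point of $W$ to a nearest center, and let $n_p$ be the number of points assigned to $p\in T_W$.
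> 2. Run the following in parallel, and select a point whenever one of them selects it.
>    - **(a)** For $j=0,\dots,2\ell$, run `Cover`$(Y_j)$, where $Y_j$ contains each point of $X$ independently with probability $2^{-j}$.
>    - **(b)** If $\psi>0$, then for $j=0,\dots,10\ell$, run `Sample`$(2^j\psi/a^2)$.
>    - **(c)** For each $p\in T_W$, select the first late point within distance $a^5\psi/n_p$ of $p$.

Step 1 can use the polynomial-time $6\frac23$-approximation of Charikar et al. (2002). Restricting centers to $W$ loses a factor of at most $2$, so $\psi\le14R^*$. The whole algorithm runs in time polynomial in $n$ and $\ell$.

### 4.2 The internal procedures: `Cover` and `Sample`

A *farthest-first traversal* of a set $S$ starts at any point and repeatedly adds a point farthest from those already chosen. Let $d$ be the largest distance from a point of $S$ to the first $q$ chosen points, with $d:=0$ if $|S|\le q$. Then $q$ balls of radius $d$ cover $S$. If $d>0$, then $S$ contains $q+1$ points at pairwise distances at least $d$.

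> **Algorithm 2: `Cover`$(Y)$**
>
> After $W$ has been read, run the following *epoch* $60\ell sb$ times, and then halt.
> 1. Compute $d$ as above for the set of all points of $Y$ seen so far, including those in $W$. This is the *radius* of the epoch.
> 2. Select each arriving point of $Y$ that is at distance more than $4d$ from all points selected in this epoch. End the epoch after $4q$ selections.

For a parameter $f>0$, a set $S\subseteq X$ and a point $y\in X$, define
$$r_S(y):=\max\Big\{r\in[0,f]:\ \sum_{z\in S}\max\{r-\rho(y,z),0\}\le f\Big\}.$$
Let $x_t$ be the $t$-th point of the stream, and let $X_t:=\{x_1,\dots,x_t\}$.

> **Algorithm 3: `Sample`$(f)$**
>
> For each late point $x_t$, let $r_t:=r_{X_t}(x_t)$. Call $x_t$ *eligible* if $r_W(x_t)\le a\,r_t$. Select each eligible point independently with probability $\min\{1,\lambda r_t/f\}$. Halt after $18k\lambda\ell$ selections.

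**Challenges and solutions.** Under a uniform order, the rest of the stream is still random after conditioning on a prefix. Under $(*)$, a short prefix may determine the entire order. We may therefore apply our assumptions only to sets and rankings that are chosen independently of the order. In addition, the prefix may contain only a $1/\Lambda$ fraction of a cluster, where $\Lambda$ can be exponential in $s$. The number of centers must thus depend on $\Lambda$ only through its logarithm.

If $\psi$ estimates $R^*$ up to a factor $\mathrm{poly}(k\Lambda)$, then one of the $O(\ell)$ copies of `Sample` has the right scale. Otherwise, $\psi$ is so small that rule (c) serves all large optimal clusters. This leaves the small clusters, whose scale need not be visible in $W$. The copies of `Cover` track this scale as it grows. The main difficulty is to show that they are unlikely to halt.

## 5 Analysis

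Call a set $B\subseteq X$ *represented* if $|B\cap W|+1\ge|B|/\Lambda$. A represented set with $|B|\ge2\Lambda$ satisfies $|B\cap W|\ge|B|/(2\Lambda)$. The upper bound in Theorem 4.2 is derived from the following guarantee, which refers to the order that the algorithm actually sees.

**Theorem 5.1.** Suppose that the order is independent of the coins of `GONS` and satisfies:

- **(H1)** Every point belongs to $W$ with probability at most $\eta$.
- **(H2)** Every set is represented with probability at least $1-\eta$.
- **(H3)** For every ranking, there are more than $s$ late records with probability at most $\eta/\ell$.

Then $R(X,T_{\rm out})\le11R^*$ with probability at least $1-\delta$. In every run, $|T_{\rm out}|=O(k\lambda s\ell^2\log\ell)$.

### 5.1 Random rankings of a metric space

An *ultrametric* is a metric $\nu$ with $\nu(x,z)\le\max\{\nu(x,y),\nu(y,z)\}$. Any two of its closed balls are nested or disjoint. We use the following result of Mendel and Naor (2007, Theorem 3.2 and the proof of Lemma 2.1, with their parameter $\alpha=16\log_2K$).

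> Let $(H,\rho)$ be a metric space with at most $K$ points, where $K\ge2$. There are a random subset $H'\subseteq H$ and a random ultrametric $\nu$ on $H'$ such that $\mathbb P[y\in H']\ge1/2$ for every $y\in H$, and $\rho\le\nu\le(128\log_2K)\rho$ on $H'$.

Put $\Gamma:=128\ell$. The next two lemmas hold for any $q\ge1$ and $K\ge2$, with $\ell$ and $b$ defined from $K$ as in (1). The distribution of the ranking in the first lemma does not depend on $S$, $U$ or $\Delta$. This lets us apply it to sets that are determined by the order.

**Lemma 5.2.** Every metric space $(H,\rho)$ with at most $K$ points has a random ranking with the following property. Let $\Delta\ge0$. Let $S\subseteq H$ be a union of at most $q$ sets of diameter at most $\Delta$, and let $U\subseteq H$ consist of $4q$ points at pairwise distances greater than $\Gamma\Delta$. Then
$$\mathbb P[\text{some point of }U\text{ outranks every point of }S]\ge\frac1{30\ell}.$$

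*Proof.* Draw $H'$ and $\nu$ as above, and draw $i$ uniformly from $\{0,\dots,\ell-1\}$. The *pieces* are the maximal closed $\nu$-balls with at most $2^i$ points. They partition $H'$. The *gap* of a piece $P$ is the $\nu$-distance between $P$ and $H'\setminus P$, and is infinite if $P=H'$.

Keep each piece independently with probability $1/(5q)$, and choose a uniformly random *anchor* in each piece. Rank the kept pieces by their gaps, with larger gaps ranked higher. Within a kept piece, rank the points by their $\nu$-distance to the anchor, with closer points ranked higher. Place all other points of $H$ at the bottom. Break ties arbitrarily.

Now fix $S,U,\Delta$, and condition on $H'$ and $\nu$. The closed $\nu$-balls of radius $\Gamma\Delta$ partition $H'$; call them *cells*. The set $S$ meets at most $q$ cells, and the points of $U\cap H'$ lie in distinct cells. Call $y\in U\cap H'$ *free* if its cell does not meet $S$. There are at least $|U\cap H'|-q$ free points, so their expected number is at least $q$. The *class* of a free point is the index $i'\in\{0,\dots,\ell-1\}$ for which the size of its cell lies in $(2^{i'-1},2^{i'}]$.

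Condition also on $i$. Call a piece *wide* if it is a union of cells. This is equivalent to having a gap greater than $\Gamma\Delta$. At most $q$ wide pieces meet $S$.

Let $y$ be a free point of class $i$. Its cell is contained in a piece $P_y$. Any other cell that meets $P_y$ is nested with $P_y$ and cannot contain it, so $P_y$ is wide. The cell of $y$ holds more than half of $P_y$. Hence distinct free points of class $i$ have distinct pieces.

Let $\mathcal P$ consist of these pieces $P_y$ and the wide pieces that meet $S$. Then $|\mathcal P|\le5q$. Let $E_y$ be the event that $P_y$ is the only kept piece in $\mathcal P$ and its anchor lies in the cell of $y$. The events $E_y$ are disjoint, and each has probability at least
$$\frac1{5q}\Big(1-\frac1{5q}\Big)^{5q-1}\cdot\frac12\ge\frac1{10eq}.$$

Under $E_y$, the point $y$ outranks all of $S$. Indeed, points of $S\cap P_y$ lie outside the cell of $y$, so they are farther from the anchor than $y$. Any other kept piece that meets $S$ is not wide, so its gap is smaller than that of $P_y$. The remaining points of $S$ are at the bottom.

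Summing over $y$ and averaging over $i$, $H'$ and $\nu$ gives a probability of at least $q/(10eq\ell)\ge1/(30\ell)$. ∎

We next apply the lemma to a set $Y$ of any size. Let $H$ consist of the first $\min\{K,|Y|\}$ points of a fixed farthest-first traversal of $Y$, and let $\tau:=\max_{y\in Y}\rho(y,H)$. Both are independent of the order. Group the epochs of `Cover`$(Y)$ into consecutive *blocks* of $b$ epochs.

**Lemma 5.3.** For every nonempty $Y\subseteq X$ there is a random ranking of $X$ with the following property. For every fixed order, every completed block whose first radius is at least $\tau/2$ contains a record with probability at least $1/(30\ell)$.

*Proof.* Map each $y\in Y$ to a nearest point $\bar y\in H$. Rank $H$ by Lemma 5.2. Rank $Y$ according to the ranks of the images, breaking ties arbitrarily, and place $X\setminus Y$ at the bottom.

A completed epoch of radius $d$ selects $4q$ points at pairwise distances greater than $4d$. If the next radius is $d'$, two of these points lie in a common ball of radius $d'$. Therefore $d'>2d$.

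Consider a completed block with first radius $d\ge\tau/2$. Let $S$ be the image of the points of $Y$ that precede the block. It is a union of at most $q$ sets of diameter at most $2d+2\tau\le6d$.

The last radius in the block is at least $2^{b-1}d\ge3\Gamma d$. Let $U$ be the image of the $4q$ points selected in that epoch. These images are at pairwise distances greater than $12\Gamma d-2\tau\ge6\Gamma d$, and in particular are distinct.

Apply Lemma 5.2 with $\Delta=6d$. With probability at least $1/(30\ell)$, some point of the block outranks all points that precede the block. The highest-ranked point of the block is then a record. ∎

**Lemma 5.4.** Under (H2) and (H3), for every fixed $Y$, `Cover`$(Y)$ halts with probability at most $61\eta$.

*Proof.* We may assume that $Y$ is nonempty. Suppose that $H$ is represented. If $\tau>0$, then $H$ has $K=(q+2)\Lambda$ points at pairwise distances at least $\tau$, and at least $q+1$ of them lie in $W$. Hence the first radius is at least $\tau/2$, and so are all later radii. This also holds trivially if $\tau=0$.

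Let $F$ be the event that $H$ is represented and the procedure halts. Fix an order in $F$ and draw the ranking of Lemma 5.3. Let $Z$ count the blocks, out of $60\ell s$, that contain a record. Then
$$2s\le\mathbb EZ\le s+60\ell s\cdot\mathbb P[Z>s].$$
So there are more than $s$ late records with probability at least $1/(60\ell)$. The ranking is independent of the order, so (H3) gives $\mathbb P[F]/(60\ell)\le\eta/\ell$. Finally, $H$ fails to be represented with probability at most $\eta$. ∎

### 5.2 Theorem 5.1: proof overview

For a cluster $C$ of $\mathrm{OPT}$, write $c$ for its center, $m:=|C|$, and $R_C:=R(C,\{c\})$. Its *core* consists of its $\lceil m/2\rceil$ points closest to $c$. All of them are within distance $2R_C/m$ of $c$. By the triangle inequality,
$$R(C,T_{\rm out})\le R_C+m\,\rho(c,T_{\rm out}).\tag{2}$$
The following lemmas, proved in Appendix B, analyze the three selection rules. The last two assume (H1) and (H2).

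**Lemma 5.5.** Let $C$ be an optimal cluster, and let $j:=\max\{0,\lfloor\log_2(m/\lambda)\rfloor\}$. With probability at least $1-2e^{-\lambda/2}$ over $Y_j$, there is a point $y\in Y_j$ with the following property. For every order in which $y$ is late and `Cover`$(Y_j)$ does not halt, the centers it selects have risk at most $3R_C+8f^*$ on $C$.

**Lemma 5.6.** If $f^*\ge a^8\psi$, then rule (c) gives $R(C,T_{\rm out})\le3R_C+f^*$ for all optimal clusters with $m\ge a^2$. This implication fails with probability at most $3k\eta$.

**Lemma 5.7.** If $f^*<a^8\psi$, then rule (b) gives $R(X,T_{\rm out})\le7R^*$. This implication fails with probability at most $3k\eta+ke^{-\lambda/4}+e^{-\lambda}$.

*Proof of Theorem 5.1.* For a cluster with $m<a^2$, the index $j$ in Lemma 5.5 is at most $2\ell$. Condition on $Y_j$, and apply (H1) to $y$ and Lemma 5.4 to $Y_j$. This gives $R(C,T_{\rm out})\le3R_C+8f^*$, except with probability $62\eta+2e^{-\lambda/2}$.

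Since $e^{-\lambda/4}\le\delta/(4k)\le1/16$, the total failure probability of all these statements is at most
$$68k\eta+k\big(e^{-\lambda/4}+2e^{-\lambda/2}+e^{-\lambda}\big)\le\tfrac{68}{128}\delta+\tfrac13\delta\le\delta .$$
Suppose that none of them fails. If $f^*<a^8\psi$, the risk is at most $7R^*$. Otherwise, every optimal cluster has risk at most $3R_C+8f^*$, and these bounds sum to $11R^*$.

The number of centers is at most
$$(2\ell+1)\cdot4q\cdot60\ell sb+(10\ell+1)\cdot18k\lambda\ell+k=O(k\lambda s\ell^2\log\ell).\qquad∎$$

## 6 Discussion

Once a single delay is allowed, the arrival models that permit no-substitution $k$-median clustering are exactly those in which no point is likely to precede a large set. Neither the metric, nor $k$, nor the approximation factor affects this boundary.

The delay cannot be removed from Theorem 4.1. Suppose that a fixed point always arrives first and the others follow in uniform order. Then $(*)$ fails, although without delays one can select the first point and run `GONS` on the rest. Characterizing high-probability guarantees without any robustness requirement remains open, and the results of Kesselheim et al. (2015) suggest that the answer may be complicated. It is also open how far the exponent in $\tilde O(ks^3)$ can be reduced.

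## A Proofs of Theorems 4.1 and 4.2

### A.1 Proof of Lemma 3.2

Let $h=h(\theta)$ be finite, and fix $\pi$, a point $x$ and a ranking. If $n\le h$, there are at most $h$ records. Otherwise, let $B$ be the $h$ highest-ranked points other than $x$. With probability at least $1-\theta$, some point of $B$ precedes $x$. In that case, all records after $x$ belong to $B$. Thus $\mathrm{rec}(\theta)\le h$.

Now let $s=\mathrm{rec}(\theta/2)$ be finite, and let $B\not\ni x$ have size $\lceil e^{2s+8}\rceil$. Rank $B$ uniformly at random, above all other points. For a fixed order, the $i$-th arrival from $B$ is a record with probability $1/i$, independently for different $i$. The number of records in $B$ thus has mean $\mu\ge\ln|B|\ge2s+8$ and variance at most $\mu$. By Chebyshev's inequality, it is at most $s$ with probability at most $4/\mu\le1/2$. If $x$ precedes $B$, all these records arrive after $x$. Hence $\frac12\mathbb P[x\text{ precedes }B]\le\theta/2$. ∎

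### A.2 The upper bound in Theorem 4.2

We verify the hypotheses of Theorem 5.1. Let $W_1$ be the set of the first $w+1$ points before the delay. For every action of the adversary, $W\subseteq W_1$ and $|W_1\setminus W|=1$. Also, $|W_1|\ge\varepsilon n/2$.

**(H1).** This is trivial if $w=0$. Otherwise $2\le w+1\le\varepsilon n$. Fix $x$, and draw a uniformly random set $B\subseteq X\setminus\{x\}$ of size $h(\eta/2)$. If $x\in W_1$, then $B$ contains a predecessor of $x$ with probability at most $h(\eta/2)\,w/(n-1)\le1/2$. Hence $\frac12\mathbb P[x\in W_1]\le\eta/2$.

**(H2).** If $B$ is not represented, then $|B|>\Lambda$ and $|B\cap W_1|<|B|/\Lambda$. A uniformly random $B'\subseteq B$ of size $\Lambda/2=h(\varepsilon\eta/4)$ then misses $W_1$ with probability at least $1/2$. An independent uniform point $x\in X$ lies in $W_1$ with probability at least $\varepsilon/2$. If both events occur, then $x\notin B'$ and $x$ precedes $B'$. Hence $\frac\varepsilon4\mathbb P[B\text{ is not represented}]\le\varepsilon\eta/4$.

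**(H3).** Let $\theta:=\varepsilon\eta/(16\ell)$ and $s':=\mathrm{rec}(\theta)+1$, so that $8s'\le s$. Suppose that the original order has more than $s'$ records after position $w$. Then more than $\mathrm{rec}(\theta)$ records follow each point of $W_1$. Averaging over a uniform point of $X$ shows that, for every ranking, this event has probability at most $2\theta/\varepsilon$.

Now fix a ranking, and an order in which delaying a point $z$ produces more than $s$ late records. Choose $8s'$ of them other than $z$. In the original order, each comes after position $w$ and outranks all its predecessors except possibly $z$.

Modify the ranking by *demoting* each point independently with probability $1/2$. Demoted points are placed below all others, and the others keep their relative order. A chosen point is a record in the original order if it is not demoted and $z$ is demoted, which has probability $1/4$. The number of chosen points that are records is thus at most $8s'$ and has mean at least $2s'$. It therefore exceeds $s'$ with probability at least $1/8$.

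The modified ranking is independent of the order. So the probability of more than $s$ late records is at most $8\cdot2\theta/\varepsilon=\eta/\ell$.

Theorem 5.1 now gives the guarantee. By Lemma 3.2, $\log\Lambda=O(\mathrm{rec}(\varepsilon\eta/8))=O(s)$, and so $\ell=O(s+\log(k/\delta))$. ∎

### A.3 The lower bound in Theorem 4.2

Suppose that $N\ge1$ selections suffice and that $2N\le\mathrm{rec}(2\delta)$. We may assume that the algorithm never makes more than $N$ selections. By Definition 3.1, there are $\pi\in\Pi$, a ranking and a point $x$ such that the event $E$ that at least $2N$ records follow $x$ has probability greater than $2\delta$. Fix them, and choose $\gamma>0$ with $(1/2-\gamma)\mathbb P[E]>\delta$.

We place the points at distinct positive powers of a number $D>\alpha n+1$; for the secretary task take $\alpha=1$. If the second largest point is $z$, then $R^*\le nz$, because $k\ge2$. Missing the largest point costs at least $(D-1)z>\alpha R^*$. Both tasks therefore require selecting the largest point.

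For each $t\le n$ and each permutation of $t$ elements, color the $t$-element sets of powers of $D$ as follows. Present the set in the relative order given by the permutation, and take the probability that the algorithm selects the $t$-th point. The color is this probability rounded down to a multiple of $\gamma$. These are finitely many finite colorings. By the infinite Ramsey theorem, some infinite set of powers is monochromatic for all of them. On this set, two prefixes with the same relative order have selection probabilities for their last points that differ by at most $\gamma$.

Place $X$ in this set according to the ranking, except that $x$ receives the largest value. Fix an order in $E$, and let $y_1,\dots,y_{2N}$ be the first $2N$ records after $x$ under the original ranking. Adversary $j$ moves $x$ to just before $y_j$. In a reference run, $x$ is moved to the end.

The prefix ending at $x$ under adversary $j$ has the same relative order as the prefix ending at $y_j$ in the reference run. Indeed, both consist of the same points followed by a new maximum. The selection probabilities in the reference run sum to at most $N$. Hence, on average over $j$, the point $x$ is selected under adversary $j$ with probability at most $1/2+\gamma$.

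Averaging over the orders in $E$, some fixed adversary $j$ causes a failure with probability at least $(1/2-\gamma)\mathbb P[E]>\delta$. This is a contradiction. ∎

### A.4 Proof of Theorem 4.1

Statement 4 implies statement 1 by Theorem 4.2, and statement 1 clearly implies statement 2. Statement 4 also implies statement 3: by (H1) and (H3), the first $s$ late records include the maximum with probability at least $1-2\eta$. Finally, by the lower bound, each of statements 2 and 3 implies that $\mathrm{rec}(\theta)<\infty$ for all $\theta$. Lemma 3.2 then gives statement 4. ∎

## B Proofs of the lemmas in Section 5.2

### B.1 Small clusters: proof of Lemma 5.5

We have $2^{-j}\le2\lambda/m$, and either $j=0$ or $2^{-j}\ge\lambda/m$. Thus $Y_j$ contains a core point $y$ with probability at least $1-e^{-\lambda/2}$.

At most $km$ points of $X$ are farther than $f^*/m$ from $\mathrm{OPT}$. The number of such points in $Y_j$ has mean at most $2k\lambda$. By the Chernoff bound, it exceeds $4k\lambda$ with probability at most $e^{-2k\lambda/3}\le e^{-\lambda/2}$.

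Suppose that both good events hold. Among any $q+1=5k\lambda+1$ points of $Y_j$, at least $k+1$ are within $f^*/m$ of $\mathrm{OPT}$. Two of them are then within $2f^*/m$ of each other. Hence, in every order, every epoch has radius at most $2f^*/m$.

If $y$ is late and the procedure does not halt, it selects a point within $8f^*/m$ of $y$. This point is within $(2R_C+8f^*)/m$ of $c$, and the claim follows as in (2). ∎

### B.2 Large clusters: proof of Lemma 5.6

We first note the following fact.

> If $A$ is represented and $|A|\ge2\Lambda$, then for some $p\in T_W$, at least $|A|/a$ points of $A\cap W$ are assigned to $p$ and lie within distance $a\psi/|A|$ of it.

Indeed, $|A\cap W|\ge|A|/(2\Lambda)$. By Markov's inequality, at least half of these points are within $4\Lambda\psi/|A|$ of $T_W$. One center receives at least a $1/k$ fraction of them.

For each optimal cluster with $m\ge a^2$, let $B$ be its core. Let $B_0$ be a subset of $B$ of size $\lceil|B|/a\rceil$ with the smallest diameter, and fix $y_0\in B_0$. These choices do not depend on the order. With probability at least $1-3k\eta$, for all these clusters, $B$ and $B_0$ are represented and $y_0$ is late. Assume this, and assume that $f^*\ge a^8\psi$.

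We have $|B_0|\ge m/(2a)\ge2\Lambda$. Applying the fact to $B$ shows that the diameter of $B_0$ is at most $2a\psi/|B|\le4a\psi/m$. Applying it to $B_0$ gives a center $p\in T_W$ with
$$n_p\ge\frac m{2a^2},\qquad\rho(y_0,p)\le\frac{(4a+2a^2)\psi}m\le\frac{3a^2\psi}m.\tag{3}$$
We prove that $\rho(c,T_{\rm out})\le(2R_C+f^*)/m$ by induction over the clusters in decreasing order of size. The lemma then follows from (2).

*Case 1: $n_p\le a^2m$.* The threshold of rule (c) satisfies $a^5\psi/n_p\ge a^3\psi/m\ge\rho(y_0,p)$. Since $y_0$ is late, the rule selects some point for $p$. By (3), that point is within $2a^7\psi/m$ of $p$. Therefore,
$$\rho(c,T_{\rm out})\le\frac{2R_C+3a^2\psi+2a^7\psi}m\le\frac{2R_C+f^*}m.$$

*Case 2: $n_p>a^2m$.* At least $n_p/2$ points are within $2\psi/n_p$ of $p$. Some optimal cluster $C'$, with center $c'$, contains at least $n_p/(2k)$ of them. One of these is within $2kR^*/n_p$ of $c'$. Hence $\rho(p,c')\le(2\psi+2kR^*)/n_p$.

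Since $|C'|\ge n_p/(2k)>m$, the induction hypothesis gives $\rho(c',T_{\rm out})\le3R^*/|C'|\le6kR^*/n_p$. Using $\psi\le f^*$ and $a^2\ge64k^2$, we get
$$\rho(p,T_{\rm out})\le\frac{2\psi+8kR^*}{n_p}\le\frac{(2+8k^2)f^*}{a^2m}\le\frac{f^*}{2m}.$$
By (3), also $\rho(y_0,p)\le f^*/(2m)$. Adding $\rho(c,y_0)\le2R_C/m$ completes the induction. ∎

### B.3 A known scale: proof of Lemma 5.7

The radii $r_S(y)$ have the following properties.

- **(R1)** They are non-increasing in $S$, non-decreasing in $f$, and $1$-Lipschitz in $y$. For the last claim, if $r\ge\rho(y,y')$ is feasible in the definition for $y$, then $r-\rho(y,y')$ is feasible for $y'$.
- **(R2)** For nonempty $A\subseteq S$, we have $r_S(y)\le(f+R(A,\{y\}))/|A|$. This follows by restricting the defining sum to $A$.
- **(R3)** If $y\in S$, the defining sum equals $f$ at $r=r_S(y)$. Hence at least $f/r_S(y)$ points of $S$ lie within $r_S(y)$ of $y$.

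Suppose that $f^*<a^8\psi$. Since $\psi\le14kf^*$, the smallest parameter in rule (b) is $\psi/a^2\le f^*$. The largest is at least $a^8\psi>f^*$. Thus some copy of `Sample` has a parameter $f\in(f^*/2,f^*]$.

This parameter depends on the order. We therefore define all the sets to which we apply (H1) and (H2) using $f^*$. Write $r^*(y)$ for $r_X(y)$ computed with parameter $f^*$; all other radii use $f$. We first analyze the copy without its halting rule.

**Number of selections.** Fix the order. We bound the sum of $r_t$ over eligible points. Those with $\rho(x_t,\mathrm{OPT})>r_t/8$ contribute at most $8R^*\le16kf$.

Consider the remaining eligible points of one optimal cluster, with center $c$. By (R1) and eligibility,
$$r_t\le r_W(x_t)\le r_W(c)+r_t/8,\qquad r_W(c)\le r_W(x_t)+r_t/8\le2a\,r_t.$$
Thus $r_t\in[r_W(c)/(2a),\,2r_W(c)]$. This range is covered by at most $\log_2a+3$ intervals of the form $[u,2u)$.

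Suppose that $M$ of these points have $r_t\in[u,2u)$. They are all within $u/4$ of $c$, and hence within $u/2$ of each other. The defining sum for the last of them gives $Mu/2\le f$. Their radii therefore sum to at most $4f$.

Altogether, $\sum r_t\le kf(4\log_2a+28)\le9kf\ell$, since $\ell\ge\log_2 a$ and $\ell\ge6$. The expected number of selections is at most $9k\lambda\ell$. Given the order, the selections are independent. By the Chernoff bound, the halting rule is triggered with probability at most $e^{-\lambda}$.

**Risk.** Fix an optimal cluster $C$. Choose $z\in X$ minimizing $\rho(c,z)+2r^*(z)$. Let $r:=r^*(z)$ and $B:=\{y\in X:\rho(y,z)\le r\}$. The set $B$ does not depend on the order, and $|B|\ge f^*/r$ by (R3). For every $y\in B$, the choice of $z$ and (R2) give
$$r^*(y)\ge\frac r2,\qquad\rho(c,y)\le\rho(c,z)+r\le2r^*(c)\le\frac{2(f^*+R_C)}m.\tag{4}$$

The defining sum is a convex function of the radius that vanishes at $0$. Together with (R3) and $f\le f^*$, this gives $r_X(y)\ge(f/f^*)\,r^*(y)$. So every $x_t\in B$ satisfies
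$$\frac{r_t}f\ge\frac r{2f^*},\qquad\text{and hence}\qquad r_t\ge\frac r4.\tag{5}$$

By (H2), (H1) and Markov's inequality, with probability at least $1-3\eta$ the set $B$ is represented and at least half of it is late. Assume this.

We claim that every late $x_t\in B$ is eligible. By (5), $f/|B|\le fr/f^*\le2r_t$. If $|B|<2\Lambda$, then $r_W(x_t)\le f\le4\Lambda r_t$. Otherwise, (R2) applied to $B\cap W$ gives
$$r_W(x_t)\le2r+\frac{2\Lambda f}{|B|}\le(8+4\Lambda)r_t\le8\Lambda r_t.$$
In both cases $r_W(x_t)\le a\,r_t$, which proves the claim.

The set $B$ has at least $|B|/2\ge f^*/(2r)$ late points. By (5), each is selected independently with probability at least $\min\{1,\lambda r/(2f^*)\}$. All of them are missed with probability at most $e^{-\lambda/4}$. If one is selected, then (2) and (4) give $R(C,T_{\rm out})\le3R_C+2f^*$.

Summing over the clusters gives a risk of at most $5R^*\le7R^*$. A union bound over the clusters and the halting event gives the stated failure probability. ∎

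## C Proof of Theorem 4.3

**Upper bound.** Set $w:=0$, $\lambda:=\lceil4\ln(4kn)\rceil$ and $q:=5k\lambda$. Run `Cover`$(Y_j)$ for $j=0,\dots,\lceil\log_2n\rceil$, with no limit on the number of epochs.

Lemma 5.5 now applies to every optimal cluster. So in every order, the risk is at most $11R^*$ except with probability $2ke^{-\lambda/2}\le1/(4n)$. Among any $q+1$ points, two belong to the same optimal cluster and are within $R^*$ of each other. Hence all radii of `Cover`$(Y_0)$ are at most $R^*$. Since $Y_0=X$, the risk is always at most $4nR^*$. The expected risk is therefore at most $12R^*$.

To count the centers, condition on $Y_j$ and apply Lemma 5.3 with $K:=n$. Then $\tau=0$, $\ell=O(\log n)$ and $b=O(\log\log n)$. Every completed block contains a record with probability at least $1/(30\ell)$, under a ranking that is independent of the order. The expected number of completed blocks is thus at most $30\ell\,\mathrm{Rec}(\pi)$. Each of the $O(\log n)$ copies selects at most $4qb\,(30\ell\,\mathrm{Rec}(\pi)+1)$ points in expectation, which gives the bound.

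**Lower bound.** Let $v:X\to\{1,\dots,n\}$ be a ranking that attains $\mathrm{Rec}(\pi)$. For $D>1$, let $I_D$ be the instance that places each $x$ at $D^{v(x)}$.

Consider a prefix $\sigma$ that has positive probability and ends in a record $y$. Form another instance by moving all points outside $\sigma$ to distinct positions in $(0,1]$. In that instance $R^*\le nD^{v(y)-1}$, while missing $y$ costs at least $(D-1)D^{v(y)-1}$. Hence
$$\mathbb P[\text{the stream begins with }\sigma\text{ and }y\text{ is not selected}]\le\frac{\alpha n}{D-1}.$$
The two instances agree on $\sigma$, so the same bound holds for $I_D$. There are finitely many prefixes. As $D\to\infty$, the expected number of unselected records in $I_D$ therefore tends to zero. ∎

## D Proof of Corollary 4.4

**Part 1.** A point precedes $h$ others with probability at most $A/h$, so $h(\theta)\le\lceil A/\theta\rceil$. Generate the order by independent exponential clocks whose rates are the weights. The $i$-th highest-ranked point is a record with probability at most $A/i$. These events are independent, because the minimum of independent exponential variables is independent of their relative order.

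As in Appendix A.1, with probability at least $1-\theta/2$, all records after $x$ are among the $h(\theta/2)+1$ highest-ranked points. A Chernoff bound gives $\mathrm{rec}(\theta)=O(A\log(2A/\theta))$. Apply Theorem 4.2.

**Part 2.** If $x$ precedes a set $B$ of size $h$, then either $x$ arrives by time $h^{-1/2}$, or no point of $B$ does. The first event has probability $h^{-1/2}$. By Chebyshev's inequality, the second has probability at most $h^{-1/2}$. Hence $\mathrm{rec}(\theta)\le h(\theta)\le\lceil4/\theta^2\rceil$, and Theorem 4.2 applies.

**Part 3.** Draw $M=O(h_0^2\log n)$ independent uniform orders, and let $\pi$ be uniform over them. Apply a Chernoff bound and a union bound over all pairs $(x,B)$ with $|B|\le h_0$. With positive probability, for every such pair, $x$ precedes $B$ with probability at most $2/(|B|+1)$ under $\pi$. Then $\mathrm{rec}(\theta)\le h(\theta)\le\lceil2/\theta\rceil$ for all $\theta\ge2/h_0$. With these bounds, Theorem 4.2 uses only arguments $\theta\ge(\delta/k)^{O(1)}$. So $h_0=\mathrm{poly}(k/\delta)$ suffices.

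Conversely, let $\pi$ be supported on $M$ orders. At least $n/4$ points have a position greater than $n/2$ with probability at least $1/3$. Group these points by the set of orders in which this happens. Some group $B$ has at least $n/2^{M+2}$ points, and lies entirely in the second half with probability at least $1/3$.

A uniformly random point is in the first half with probability at least $1/3$. Hence some $x\notin B$ precedes $B$ with probability at least $1/9$, and $h(1/10)>n/2^{M+2}$. On the other hand, Theorem 4.2 gives $\mathrm{rec}(1/20)<2N$, so $h(1/10)\le e^{O(N)}$ by Lemma 3.2. Thus $M\ge\log_2n-O(N)$.

**Part 4.** The lower bound in Theorem 4.2 gives $\mathrm{rec}(\theta)\le2A\log^c(4/\theta)$. By Lemma 3.2, $\log h(\theta)=O(A\log^c(8/\theta))$. Substituting in turn shows that $\log(1/\varepsilon)$, $\ell$ and $s$ are polynomial in $A$ and $\log(k/\delta)$. The upper bound in Theorem 4.2 completes the proof. ∎
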